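\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\width}{width}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\pconverge}{\overset{\mathrm{p}}{\to}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{externaltheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

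\title{Optimal Confidence Regions for Vector-Valued Lag Martingales without Covariance Convergence: Applications to Dynamic Causal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The errors of randomization-based estimators of lagged causal effects are sums of lag martingale differences. Central limit theorems for these sums require a conditional covariance matrix to converge. That matrix is unobserved, and under unrestricted carryover it need not converge. We determine what replaces the Wald ellipsoid when only an upper bound $W$ for the covariance is observed. The answer is an explicit convex body $\K(W)$. Enlarged by a factor that tends to one as the effective rank of $W$ grows, it is a valid confidence region with no convergence assumption. Conversely, if $W$ has many eigenvalues near its largest one, then every valid convex, rotation-equivariant region contains $\K(W)$ to leading order. The body lies inside all the usual ellipsoids from the method of mixtures and can be strictly smaller than their intersection. When the bound converges but the covariance may not, we show that the error rate of every convex Gaussian region at most doubles, and that doubling is essentially attained for every region in every dimension. A nominal 5\% error rate has a worst case between 9.999\% and 10\%. The lower bounds are realized, at every lag, by bounded potential outcomes in a fair-coin experiment.
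\end{abstract}

\section{Introduction}\label{sec:intro}

The framework of \citet{bs2019} and \citet{brs2021}, which we call BRS, uses randomization alone to estimate how treatments affect later outcomes. Suppose, for example, that one individual receives a randomized binary treatment $A_t$ in each period, after which a vector $Y_t\in\R^d$ of health measures is recorded. The time-averaged effect of $A_{t-p}$ on $Y_t$ then has an unbiased estimator, however the outcomes depend on past treatments. \citet{dh2026}, hereafter DH, identified the error of this estimator as a sum of \emph{lag martingale differences} and proved stable central limit theorems (CLTs) for vector-valued sums of this kind.

Two obstacles separate these CLTs from a confidence region. First, the conditional covariance of the error involves unobserved potential outcomes, so the analyst has at best an upper bound for it. Second, the CLTs assume that this covariance converges to a limit that is essentially settled early in the experiment. This assumption restricts carryover. If treatments have lasting effects, the covariance accumulated late in the experiment can depend on the errors made earlier.

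Existing design-based methods avoid the second obstacle in several ways. \citet{ham2026} construct confidence sequences for scalar effects. \citet{lizhao2026} justify conservative Wald regions in adaptive experiments through a CLT. \citet{linding2025} treat many lags at once and assume that carryover decays. We ask what can be inferred about a vector of effects when the covariance is simply not known to converge.

This paper makes four contributions. (i) We construct a confidence region that is valid under a moment condition alone. Its shape is the convex body
\[
\K(W)=\bigcap_{\theta\ge0}\Big\{x:\ x^\top f_\theta(W/b)\,x\le b\,\tr F_\theta(W/b)\Big\},
\qquad f_\theta(v)=\frac{1-v}{1-v+\theta v},
\]
where $W$ is the observed covariance bound, $b$ is its largest eigenvalue, and $F_\theta(w)=\int_0^w f_\theta$. (ii) We prove that this shape is optimal to leading order in high dimension, provided that $W$ has many eigenvalues near $b$. (iii) We treat the intermediate case in which the bound converges but the covariance may not. The worst-case error rate of a convex Gaussian region is then almost exactly twice its nominal rate, whatever the shape and the dimension. (iv) We realize the lower bounds in the BRS framework, where they also apply to procedures that use the entire data set.

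The upper bounds rest on a classical device: adding Gaussian noise to a martingale until its covariance is a fixed matrix \citep[e.g.,][]{bolthausen1982}. We use both tails of the norm of the completed vector. For the lower bound, we run a martingale that repeatedly freezes the direction of its latest increment. We then enlarge its covariance so that the error lands at any prescribed point of $\K(W)$. The matrix lemma behind this step adapts a construction of \citet{lowner1934}, as used in interpolation theory by \citet{sparr1980} and \citet{ameur2003}. For the doubling result, we reduce an arbitrary region to a line. This is a form of the needle decomposition of \citet{ls1993}, carried out by stochastic localization \citep{eldan2013,klartag2018}.

The closest earlier results are self-normalized inequalities from the method of mixtures \citep{dkl2009,aps2011}. For a martingale $M$ with accumulated covariance $V$ and a fixed $\lambda>0$, they give
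\begin{equation}\label{eq:mixture}
M^\top(V+\lambda I)^{-1}M\le\log\det(I+V/\lambda)+2\log(1/\alpha)
\end{equation}
with probability at least $1-\alpha$. \citet{wwr2023} give related bounds in terms of the condition number, and trace potentials like ours appear in adaptive online learning \citep{dhs2011,gks2017}. \citet{lattimore2023} showed in continuous time that the log-determinant in \eqref{eq:mixture} cannot be removed, and our freezing construction is in the same spirit as his. These results concern the radius of a given ellipsoid. To our knowledge, the optimal shape was not known, and it differs at leading order even from the intersection of \eqref{eq:mixture} over all $\lambda$. In one dimension, the near-doubling of error rates under adaptive variances is known \citep{pengzhou2020}. The representation of a martingale as an average of two Gaussian vectors, which gives our upper bound $2\alpha$, is usually attributed to Maurey. The new part of (iii) is the matching lower bound for every set in every dimension.

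Section \ref{sec:setup} introduces the arrays and an observable covariance bound. Section \ref{sec:region} constructs the confidence region, and Section \ref{sec:optimal} proves its optimality. Section \ref{sec:doubling} treats convergent bounds. Section \ref{sec:application} applies the results to the BRS framework, and Section \ref{sec:conclusion} discusses their limits.

\section{Lag Martingale Arrays and Covariance Bounds}\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\preceq$ and $\prec$ denote the semidefinite order and its strict version. Functions of symmetric matrices act on their eigenvalues. The letter $C$ denotes an absolute constant that may change between lines.

For each $n$, let $(\xi_{nk})_{1\le k\le k_n}$ be observed random vectors in $\R^d$ that are adapted to a filtration $(\F_{nk})_{0\le k\le k_n}$. Set $\F_{nk}=\F_{n0}$ for $k<0$ and $\xi_{nk}=0$ for $k>k_n$. For a lag $p\ge0$, define
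\[
X_{nk}\coloneqq\xi_{nk}-\E(\xi_{nk}\mid\F_{n,k-p-1}),\qquad \overline X_n\coloneqq\sum_{k=1}^{k_n}X_{nk}.
\]
The $X_{nk}$ form a lag-$p$ martingale difference array in the sense of DH. Both $d$ and $p$ may depend on $n$ unless we say otherwise. Our moment condition is
\begin{equation}\tag{M}\label{eq:M}
\mu_n\coloneqq(p+1)^3\sum_{k=1}^{k_n}\E\|\xi_{nk}\|^4\to0 .
\end{equation}

As in DH, we pass to a martingale by the projection method of \citet{gordin1969}. Let
\[
P_{njk}\coloneqq\E(\xi_{nj}\mid\F_{nk})-\E(\xi_{nj}\mid\F_{n,k-1}),\qquad
D_{nk}\coloneqq\sum_{j=k}^{k+p}P_{njk},\qquad
Q_n\coloneqq\sum_{k=1}^{k_n}D_{nk}D_{nk}^\top .
\]
The $D_{nk}$ are martingale differences. Since $X_{nj}=\sum_{k=j-p}^{j}P_{njk}$, we have $\overline X_n=\sum_{k=1}^{k_n}D_{nk}$ exactly.

\begin{definition}[Covariance bound]
A sequence of random positive semidefinite matrices $\hW_n$ is a \emph{covariance bound} if $Q_n\preceq\hW_n+e_nI$ for some random variables $e_n\pconverge0$.
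\end{definition}

A covariance bound need not converge. The next result shows that one can always be computed from the data.

\begin{proposition}[An observable bound]\label{prop:bound}
We have $\sum_k\E\|D_{nk}\|^4\le C\mu_n$. Moreover, the matrix
\begin{equation}\label{eq:What}
\hW_n=(p+1)\sum_{k=1}^{k_n}\xi_{nk}\xi_{nk}^\top
\end{equation}
satisfies $Q_n\preceq\hW_n+e_nI$ with $\E e_n^2\le C\mu_n$.
\end{proposition}

\begin{proof}
We omit $n$. Let $S_j=\sum_{k=j-p}^jP_{jk}P_{jk}^\top$. The square function inequality for Hilbert-valued martingales \citep{burkholder1988} gives $\E(\tr S_j)^2\le C\,\E\|X_j\|^4\le C\,\E\|\xi_j\|^4$. The first claim follows because
\[
\sum_k\|D_k\|^4\le(p+1)^3\sum_j\sum_{k=j-p}^j\|P_{jk}\|^4\le(p+1)^3\sum_j(\tr S_j)^2 .
\]
By the Cauchy--Schwarz inequality, $Q\preceq(p+1)\sum_jS_j$. Let $U_j$ be $S_j-\xi_j\xi_j^\top$ minus its conditional expectation given $\F_{j-p-1}$. That expectation is negative semidefinite, since $\E(S_j\mid\F_{j-p-1})=\Var(\xi_j\mid\F_{j-p-1})$. Hence $Q\preceq\hW+(p+1)\sum_jU_j$. The matrices $U_i$ and $U_j$ are orthogonal in $L^2$ when $|i-j|>p$, so
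\[
\E\Big\|\sum_jU_j\Big\|_F^2\le(2p+1)\sum_j\E\|U_j\|_F^2\le C(p+1)\sum_j\E\|\xi_j\|^4 .
\]
Take $e_n=(p+1)\|\sum_jU_j\|_F$.
\end{proof}

It is convenient to compare these arrays with continuous martingales.

\begin{definition}[Martingale pair]
A random pair $(M,V)$ is a \emph{martingale pair} if it has the joint law of the terminal value and the terminal quadratic variation matrix of a continuous $\R^d$-valued martingale that starts at zero and runs over a bounded time interval.
\end{definition}

\begin{proposition}[Embedding]\label{prop:embed}
On an extension of the probability space there is a matrix $V_n$ such that $(\overline X_n,V_n)$ is a martingale pair and $\E\|V_n-Q_n\|_F^2\le C\mu_n$.
\end{proposition}

\begin{proof}
Let $B$ be a scalar Brownian motion. Choose Borel maps $g_k$ such that the vectors $D_k'=g_k(D_1',\dots,D_{k-1}',B_k-B_{k-1})$ have the same joint law as the $D_{nk}$. They are martingale differences in the Brownian filtration. Thus $N_s=\E(\sum_kD_k'\mid B_u,\,u\le s)$ is a continuous martingale with $N_k-N_{k-1}=D_k'$.

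Let $\Gamma_k=\langle N\rangle_k-\langle N\rangle_{k-1}$. The matrices $\Gamma_k-D_k'D_k'^\top$ are martingale differences, and the square function inequality gives $\E(\tr\Gamma_k)^2\le C\,\E\|D_k'\|^4$. By Proposition \ref{prop:bound}, $\E\|\langle N\rangle_{k_n}-\sum_kD_k'D_k'^\top\|_F^2\le C\mu_n$. Finally, draw $V_n$ from the conditional law of $\langle N\rangle_{k_n}$ given $(D_k')_k$, evaluated at $(D_{nk})_k$.
\end{proof}

\section{Basic Confidence Region}\label{sec:region}

This section defines $\K(W)$ and shows that a dilation of it contains $\overline X_n$ with the prescribed probability.

\subsection{Setup}

For $v\in[0,1]$, let $f_0(v)=1$ and, for $\theta>0$, let $f_\theta(v)=(1-v)/(1-v+\theta v)$. Put $F_\theta(v)=\int_0^vf_\theta$. Each $f_\theta$ is nonincreasing with values in $[0,1]$. With $\rho=\theta-1$ and $\theta>0$, we have the identities
\begin{equation}\label{eq:identity}
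\frac{\rho}{1+\rho v}=\frac\rho\theta+\frac{\rho^2}{\theta}f_\theta(v),
\qquad
\log(1+\rho v)=\frac\rho\theta v+\frac{\rho^2}{\theta}F_\theta(v).
\end{equation}
Matrix inversion reverses the semidefinite order, and $f_0$ and $f_1$ are affine. Therefore, for all $\theta\ge0$,
\begin{equation}\label{eq:monotone}
0\preceq U\preceq U'\preceq I\quad\implies\quad f_\theta(U')\preceq f_\theta(U)\ \text{ and }\ \tr F_\theta(U)\le\tr F_\theta(U').
\end{equation}

\begin{definition}[The body $\K$]
For $W\succ0$ with $b=\|W\|$, let
\[
\K(W)\coloneqq\left\{x\in\R^d:\ x^\top f_\theta(W/b)\,x\le b\,\tr F_\theta(W/b)\ \text{ for all }\theta\ge0\right\}.
\]
\end{definition}

This set is compact, convex, and symmetric. The constraint for $\theta=0$ is $\|x\|^2\le\tr W$. When $W=bI$ the other constraints are vacuous, and $\K(W)$ agrees with the Wald ball to leading order in $d$.

\begin{lemma}\label{lem:body}
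Let $W\succ0$.
\begin{enumerate}
\item[(a)] $\K(c\,OWO^\top)=\sqrt c\,O\K(W)$ for every $c>0$ and orthogonal $O$.
\item[(b)] If $W\preceq W'$, then $\K(W)\subseteq\K(W')$.
\item[(c)] Every $x\in\K(W)$ satisfies $x^\top(W+\lambda I)^{-1}x\le\log\det(I+W/\lambda)$ for all $\lambda>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. Let $f$ be a nonnegative, nonincreasing, linear fractional function on $[0,b]$, and let $F(v)=\int_0^vf$. Matching the pole and the two endpoint values gives $f(v)=f(b)+\{f(0)-f(b)\}f_\theta(v/b)$ for some $\theta>0$. Hence $x^\top f(W)x\le\tr F(W)$ on $\K(W)$. Taking $f(v)=1/(v+\lambda)$ proves (c). Taking $f(v)=f_{\theta'}(v/\|W'\|)$ and applying \eqref{eq:monotone} proves (b).
\end{proof}

\subsection{A Family of Likelihood Ratios}

For $\theta>0$, $\rho=\theta-1$, and $0\preceq U\preceq I$, define
\[
L_\theta(x,U)\coloneqq\rho\,x^\top(I+\rho U)^{-1}x-\log\det(I+\rho U).
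\]

\begin{lemma}\label{lem:lr}
For every martingale pair $(M,V)$ and all $b,\theta>0$,
\[
\E\Big[\exp\big\{\tfrac12L_\theta(M/\sqrt b,\,V/b)\big\};\ V\prec bI\Big]\le1 .
\]
\end{lemma}

\begin{proof}
By scaling, take $b=1$. Stop the underlying martingale $N$ when $\|\langle N\rangle\|$ first reaches one, and let $(M',V')$ be the stopped pair. Then $V'\preceq I$, and $(M',V')=(M,V)$ on $\{V\prec I\}$. For $u\in\R^d$, the stopped process $\exp(\mathrm{i}u^\top N+u^\top\langle N\rangle u/2)$ is a bounded martingale. It follows that $G=M'+(I-V')^{1/2}Z$ is standard Gaussian when $Z$ is an independent standard Gaussian vector.

The density ratio of $N(0,\theta I)$ to $N(0,I)$ at $G$ is $\theta^{-d/2}\exp\{\rho\|G\|^2/(2\theta)\}$, which has mean one. Since $I-(\rho/\theta)(I-V')=(I+\rho V')/\theta\succ0$, integrating this ratio over $Z$ gives $\exp\{L_\theta(M',V')/2\}$.
\end{proof}

For $\theta>1$, Lemma \ref{lem:lr} gives the mixture bound \eqref{eq:mixture}. For $\theta<1$ it gives a constraint of the opposite kind, namely that $M$ cannot be too short relative to $V$. Combining the two kinds is what improves on \eqref{eq:mixture}.

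\subsection{Coverage}

For $W\succ0$ and $\alpha\in(0,1)$, let $r=\tr W/\|W\|$ be the effective rank, and put
\[
\ell=2\log(13/\alpha)+4\log\big\{16r^3\big(1+\big|\log\|W\|\big|\big)\big\},\qquad
\delta=\ell/r,\qquad \eta=\min(1,\delta^{1/4}).
\]
Define
\[
\omega_\alpha(W)\coloneqq e^{3\eta}\big(1+22\,\delta/\eta^3\big),\qquad
\CC_\alpha(W)\coloneqq\omega_\alpha(W)^{1/2}\,\K(W).
\]
For fixed $\alpha$, and $\|W\|$ in a compact subset of $(0,\infty)$, we have $\omega_\alpha(W)=1+O\{(\log r/r)^{1/4}\}$ as $r\to\infty$. The factor does not involve the condition number.

\begin{theorem}\label{thm:pair}
Let $(M,V)$ be a martingale pair. With probability at least $1-\alpha$, we have $M\in\CC_\alpha(W)$ for every positive definite $W\succeq V$.
\end{theorem}

\begin{proof}
Consider the event that
\[
L_{e^{j/h}}\big(e^{-i/(2h)}M,\ e^{-i/h}V\big)\le2\log(13/\alpha)+4\log\{h(1+|i|)|j|\}
\]
for all integers $h\ge1$, $j\ne0$, and $i$ such that $V\prec e^{i/h}I$. The sum of $h^{-2}(1+|i|)^{-2}j^{-2}$ over all such triples is less than $13$. By Lemma \ref{lem:lr} and Markov's inequality, the event has probability at least $1-\alpha$. The rest of the proof is deterministic on this event.

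Fix $W\succeq V$ and let $b=\|W\|$. Take $h=\lceil r\rceil$ and $i=\lfloor h\log b\rfloor+1$, so that $b'=e^{i/h}$ lies in $(b,e^{1/h}b]$. Since $\ell\ge16$, we have $1/h\le\min(1,\delta/16)\le\eta$. Put
\[
x=M/\sqrt{b'},\qquad U=V/b',\qquad \widetilde W=W/b .
\]
Then $U\preceq\widetilde W\preceq I$ and $\tr U\le r$. Call $s$ a grid point if $s=j/h$ for an integer $j\ne0$. Because $h\le2r$ and $1+|i|\le2h(1+|\log b|)$, every grid point satisfies
\begin{equation}\label{eq:grid}
L_{e^s}(x,U)\le\ell+4\log\max(1,|s|)\le\ell\max(1,|s|).
\end{equation}
We now bound $\Delta_\theta\coloneqq x^\top f_\theta(U)x-\tr F_\theta(U)$.

\emph{Step 1: $\theta=0$.} We have $\rho/(1+\rho v)\ge\rho/\theta$ and $\log(1+\rho v)\le\rho v$ on $[0,1]$. Hence $L_\theta(x,U)\ge\rho(\|x\|^2/\theta-\tr U)$. Applying \eqref{eq:grid} at $\pm\sigma$, for a grid point $\sigma\in(0,1]$, gives
\[
e^{-\sigma}\tr U-\frac{\ell}{e^\sigma-1}\le\|x\|^2\le e^\sigma\tr U+\frac{\ell}{1-e^{-\sigma}} .
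\]
Thus $|\Delta_0|\le2\sigma r+2\ell/\sigma$. Let $\sigma$ be the smallest grid point that is at least $\eta^2$. If $\delta\le1$, then $\sqrt\delta\le\sigma\le\frac{17}{16}\sqrt\delta$, and otherwise $\sigma=1$. In both cases,
\begin{equation}\label{eq:delta0}
|\Delta_0|\le5r\delta/\eta^2 .
\end{equation}

\emph{Step 2: $\theta=e^s$ for a grid point with $|s|\ge\eta$.} Let $\psi(s)=e^{-s}-1+s$. By \eqref{eq:identity},
\[
L_\theta(x,U)=(1-e^{-s})\Delta_0+\frac{\rho^2}{\theta}\Delta_\theta,\qquad \psi(s)=\frac{\rho^2}{\theta}F_\theta(1).
\]
We have $\psi(s)\ge|s|\min(1,|s|)/e$ and $|1-e^{-s}|\le|s|+\psi(s)$. With \eqref{eq:grid} and \eqref{eq:delta0}, these give
\[
\frac{\Delta_\theta}{F_\theta(1)}
=\frac{L_\theta(x,U)-(1-e^{-s})\Delta_0}{\psi(s)}
\le\frac{e\ell}{\eta^2}+\Big(1+\frac e\eta\Big)|\Delta_0|
\le\frac{22\,r\delta}{\eta^3}.
\]
By \eqref{eq:delta0}, the final bound also holds for $\theta=0$. The function $F_\theta$ is concave and vanishes at zero, so $rF_\theta(1)\le\tr F_\theta(\widetilde W)$. Using \eqref{eq:monotone}, we obtain
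\begin{equation}\label{eq:ongrid}
x^\top f_\theta(\widetilde W)x\le\tr F_\theta(U)+\Delta_\theta\le(1+22\,\delta/\eta^3)\tr F_\theta(\widetilde W).
\end{equation}

\emph{Step 3: all other $\theta$.} If $0<\theta\le\theta'$, then $f_{\theta'}\le f_\theta\le(\theta'/\theta)f_{\theta'}$. Every real number is within $\eta+1/h\le2\eta$ of a grid point covered by Step 2. Hence \eqref{eq:ongrid} holds for every $\theta\ge0$ with an extra factor $e^{2\eta}$. Replacing $x$ by $M/\sqrt b$ costs a further factor $b'/b\le e^\eta$.
\end{proof}

\begin{theorem}\label{thm:array}
Let $\zeta>0$. For the matrix $\hW_n$ in \eqref{eq:What} and every $n$,
\[
\Pr\big\{\overline X_n\in\CC_\alpha(\hW_n+\zeta I)\big\}\ge1-\alpha-C\mu_n/\zeta^2 .
\]
Under \eqref{eq:M}, the lower limit of this probability is at least $1-\alpha$ for any covariance bound $\hW_n$.
\end{theorem}

\begin{proof}
By Propositions \ref{prop:bound} and \ref{prop:embed}, the relation $V_n\preceq\hW_n+\zeta I$ fails with probability at most $C\mu_n/\zeta^2$ in the first case. In the second case it fails with probability $o(1)$. Apply Theorem \ref{thm:pair} to $(\overline X_n,V_n)$.
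\end{proof}

Theorem \ref{thm:array} requires neither $Q_n$ nor $\hW_n$ to converge, and it allows the lag and the dimension to grow.

\section{Optimality}\label{sec:optimal}

This section shows that no part of $\K(W)$ can be discarded. Each of its points can be reached, to leading order, with probability close to one.

\subsection{Gaussian Strategies}

We use a class of martingale pairs that is easy to reproduce in an experiment.

\begin{definition}[Gaussian strategy]
Let $Z_1,\dots,Z_N$ be independent standard Gaussian variables. A \emph{Gaussian strategy} consists of bounded Borel functions $u_i=u_i(Z_1,\dots,Z_{i-1})\in\R^d$ and $\hW=\hW(Z_1,\dots,Z_N)\succ0$ such that $\hW\succeq V\coloneqq\sum_iu_iu_i^\top$. Its error is $M\coloneqq\sum_iu_iZ_i$.
\end{definition}

Writing the $Z_i$ as Brownian increments shows that $(M,V)$ is a martingale pair. Theorem \ref{thm:pair} therefore gives $\Pr\{M\in\CC_\alpha(\hW)\}\ge1-\alpha$.

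\subsection{A Matrix Lemma}

For a symmetric matrix $A$ and a vector $x$, the \emph{spectral measure} of $(A,x)$ is the measure $\nu$ such that $\int g\,d\nu=x^\top g(A)x$ for all $g$. By \eqref{eq:monotone}, enlarging $A$ within $[0,I]$ lowers every integral $\int f_\theta\,d\nu$. The next lemma is the converse. It is close to the main result of \citet{ameur2003}. We give a proof because we need to control the dimension.

\begin{lemma}\label{lem:matrix}
Let $\nu_0$ and $\nu_1$ be measures on $[0,1]$ with the same total mass and at most $J$ support points each. Suppose that $\int f_\theta\,d\nu_1\le\int f_\theta\,d\nu_0$ for all $\theta>0$. Then there are $x\in\R^{5J}$ and symmetric matrices $0\preceq A\preceq B\preceq I$ such that $(A,x)$ and $(B,x)$ have spectral measures $\nu_0$ and $\nu_1$, respectively.
\end{lemma}

\begin{proof}
The common part $\nu_0\wedge\nu_1$ is realized on a direct summand of dimension at most $J$ on which $A=B$. We can also pad with zero blocks. It therefore suffices to treat nonzero measures with disjoint supports, using dimension at most $4J$.

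Consider the rational function
\[
H(z)=\int\frac{(\nu_0-\nu_1)(dv)}{v-z}.
\]
The masses are equal, so $H(z)=O(z^{-2})$ at infinity. Every real $z\notin[0,1]$ equals $-1/\rho$ for some nonzero $\rho>-1$. For such $z$, \eqref{eq:identity} gives $H(z)=(\rho^2/\theta)\int f_\theta\,d(\nu_0-\nu_1)\ge0$. Hence the real points at which $H$ changes sign can be listed as
\[
0\le a_1<b_1<\dots<a_N<b_N\le1,
\]
where $H$ turns negative at each $a_i$ and positive at each $b_i$. The atoms of $\nu_0$ are among the $a_i$, and the atoms of $\nu_1$ are among the $b_i$. There are at most $2J$ poles and $2J-2$ zeros, so $N\le2J$.

Let $p_0(z)=\prod_i(a_i-z)$ and $p_1(z)=\prod_i(b_i-z)$. Then $Hp_0p_1$ is a polynomial of degree at most $2N-2$ that is nonnegative on $\R$. It therefore equals $|q|^2$ on $\R$ for a complex polynomial $q$ of degree at most $N-1$. Define $w\in\R^N$ and $x\in\mathbb{C}^N$ by the partial fraction expansions
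\[
\frac{p_1(z)}{p_0(z)}=1+\sum_i\frac{w_i^2}{a_i-z},\qquad
\frac{q(z)}{p_0(z)}=\sum_i\frac{w_ix_i}{a_i-z}.
\]
This is possible because $w_i^2=\prod_j(b_j-a_i)/\prod_{j\ne i}(a_j-a_i)$ is positive by interlacing.

Set $A=\diag(a_i)$ and $B=A+ww^\top$. The matrix determinant lemma gives $\det(B-zI)=p_1(z)$, so the eigenvalues of $B$ are the $b_i$. For real $z$ outside both spectra, the Sherman--Morrison formula gives
\[
x^*(A-zI)^{-1}x-x^*(B-zI)^{-1}x=\frac{|q(z)/p_0(z)|^2}{p_1(z)/p_0(z)}=H(z).
\]
The two spectra are disjoint. Comparing residues therefore shows that the spectral measures are $\nu_0$ and $\nu_1$. To obtain a real vector, use $A\oplus A$, $B\oplus B$, and $(\operatorname{Re}x,\operatorname{Im}x)$.
\end{proof}

\subsection{Reaching a Prescribed Point}

Let $W$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and put $\kappa=\lambda_1/\lambda_d$. Let $W^{(m)}$ be the matrix obtained from $W$ by lowering $\lambda_1,\dots,\lambda_{m-1}$ to $\lambda_m$.

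\begin{proposition}\label{prop:reach}
There is an absolute constant $C_0$ with the following property. Let $W=\diag(\lambda_1,\dots,\lambda_d)$ and $\epsilon\in(0,1/2)$, and let the integer $m$ satisfy
\begin{equation}\label{eq:m}
C_0\,\epsilon^{-2}\log(\kappa/\epsilon)\le m\le d .
\end{equation}
For each $y\in(1-\epsilon)\K(W^{(m)})$, there is a Gaussian strategy with $\hW=OWO^\top$, where $O=O(Z)$ is orthogonal, such that
\[
\Pr\big\{(O^\top M)_i\ge|y_i|\ \text{ for all }i\big\}\ge1-\epsilon .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: rounding.} Rescale so that $\lambda_m=1$, and in this proof let $\eta=\epsilon/10$. Put $v_0=0$ and $v_j=e^{-(J-j)\eta}$ for $1\le j\le J$, where $J$ is the smallest integer for which $v_1\le\eta^2e^{-\eta}\lambda_d$. Then $J\le C\epsilon^{-1}\log(\kappa/\epsilon)$.

Round the diagonal entries of $W^{(m)}$ down to this grid and call the result $W_*$. Then $e^{-\eta}W^{(m)}\preceq W_*\preceq W$ and $\|W_*\|=1$. The smallest eigenvalue $a$ of $W_*$ satisfies $v_1\le\eta^2a$. Let $n_j$ be the number of eigenvalues of $W_*$ that are at least $v_j$, so that $d=n_1\ge\dots\ge n_J\ge m$. By Lemma \ref{lem:body},
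\begin{equation}\label{eq:ybound}
y^\top f_\theta(W_*)y\le(1-\epsilon)^2e^{\eta}\tr F_\theta(W_*)\le e^{-8\eta}\tr F_\theta(W_*)\qquad(\theta\ge0).
\end{equation}

\emph{Step 2: the martingale.} Let $q_j=n_j-5J-j$. For large $C_0$ we have $m\ge24J/\eta$, and hence $q_j\ge(1-\eta/4)n_j$. Start with a subspace $E_1$ of dimension $q_1$. At stage $j$, add an increment
\[
g_j\sim N\big(0,(v_j-v_{j-1})\Pi_j\big),
\]
where $\Pi_j$ is the projection onto $E_j$. If $j<J$, choose measurably a subspace $E_{j+1}\subseteq E_j\cap g_j^\perp$ of dimension $q_{j+1}$. This is possible because $q_{j+1}\le q_j-1$.

We obtain $M=\sum_jg_j$ and $V=\sum_j(v_j-v_{j-1})\Pi_j$. The eigenvalues of $V$ lie in $\{0,v_1,\dots,v_J\}$, exactly $q_j$ of them are at least $v_j$, and $\ker V$ has dimension $5J+1$. Each $g_j$ is an eigenvector of $V$ with eigenvalue $v_j$.

The ratio $\|g_j\|^2/(v_j-v_{j-1})$ has the $\chi^2_{q_j}$ distribution. It falls below $(1-\eta/4)q_j$ with probability at most $e^{-\eta^2q_j/64}$. For large $C_0$, the event
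\begin{equation}\label{eq:good}
\|g_j\|^2\ge e^{-\eta}n_j(v_j-v_{j-1})\quad\text{for all }j
\end{equation}
therefore has probability at least $1-Je^{-\eta^2m/128}\ge1-\epsilon$. We work on this event in Steps 3 and 4.

\emph{Step 3: comparing quadratic forms.} We claim that
\begin{equation}\label{eq:compare}
y^\top f_\theta(W_*)y\le M^\top f_\theta(V)M\qquad\text{for all }\theta\ge0 .
\end{equation}
Let $R_\theta=\sum_jn_j(v_j-v_{j-1})f_\theta(v_j)$. By \eqref{eq:good}, $M^\top f_\theta(V)M\ge e^{-\eta}R_\theta$. Both $f_\theta$ and $n_j$ are nonincreasing, and $v_{j+1}-v_j\le e^\eta(v_j-v_{j-1})$. Hence
\[
\tr F_\theta(W_*)=\sum_jn_j\int_{v_{j-1}}^{v_j}f_\theta\ \le\ d\,v_1+e^\eta R_\theta .
\]
First suppose that $\theta\le\theta_*\coloneqq1/(\eta a)$. Then $F_\theta(a)\ge(a/2)f_\theta(a/2)\ge a\eta/4$, so $d\,v_1\le4\eta\tr F_\theta(W_*)$. Since $1-4\eta\ge e^{-5\eta}$, we obtain from \eqref{eq:ybound} that
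\begin{equation}\label{eq:smalltheta}
M^\top f_\theta(V)M\ge e^{-7\eta}\tr F_\theta(W_*)\ge e^{\eta}\,y^\top f_\theta(W_*)y .
\end{equation}
Now suppose that $\theta>\theta_*$. The quantity $\theta f_\theta(v)$ is nondecreasing in $\theta$. For $v\ge a$ it is at most $(1-v)/v\le e^\eta\theta_*f_{\theta_*}(v)$. Applying \eqref{eq:smalltheta} at $\theta_*$ gives
\[
\theta\,y^\top f_\theta(W_*)y\le e^\eta\theta_*\,y^\top f_{\theta_*}(W_*)y\le\theta_*M^\top f_{\theta_*}(V)M\le\theta M^\top f_\theta(V)M .
\]
This proves \eqref{eq:compare}.

\emph{Step 4: the rotation.} The case $\theta=0$ of \eqref{eq:compare} gives $\|y\|\le\|M\|$. Form $y'$ from $(|y_i|)_i$ by increasing the first coordinate until $\|y'\|=\|M\|$. For $\theta>0$ we have $f_\theta(1)=0$, so \eqref{eq:compare} still holds with $y'$ in place of $y$. Lemma \ref{lem:matrix} therefore applies to the spectral measures of $(V,M)$ and $(W_*,y')$. Let $A$, $B$, and $x$ be as in that lemma.

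Equality of spectral measures means that $g(A)x\mapsto g(V)M$ is an isometry on the subspace of vectors of the form $g(A)x$. Extend it to an isometry $U_0:\R^{5J}\to\R^d$ that sends the orthogonal complement of this subspace into $\ker V$. Similarly, extend $g(B)x\mapsto g(W_*)y'$ to an isometry $U_1:\R^{5J}\to\R^d$ that sends the corresponding complement into $\ker(W_*-I)$. There is room to do so because $m\ge5J+1$. The ranges of $U_0$ and $U_1$ are invariant under $V$ and $W_*$, respectively, and
\[
U_0x=M,\qquad U_1x=y',\qquad U_0^\top VU_0\preceq A\preceq B\preceq U_1^\top W_*U_1 .
\]
On the orthogonal complements of these ranges, $V$ has at most $q_j$ eigenvalues that are at least $v_j$, whereas $W_*$ has at least $n_j-5J\ge q_j$. So the ordered eigenvalues of $W_*$ on its complement dominate those of $V$ on its complement.

Let $O$ equal $U_0U_1^\top$ on the range of $U_1$, and let it match the ordered eigenbases on the complements. Then $O^\top M=y'$ and $O^\top VO\preceq W_*\preceq W$, as required.

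If \eqref{eq:good} fails, we match the ordered eigenbases of $W_*$ and $V$ on all of $\R^d$, which again gives $V\preceq OWO^\top$. In either case the matrices $O$ that satisfy the required inequalities form a nonempty compact set defined by closed conditions in $(O,M,V)$. A Borel choice of $O$ therefore exists.
\end{proof}

\subsection{Combining the Bounds}

A \emph{rule} assigns a convex set $\CC(W)\subseteq\R^d$ to each $W\succ0$, measurably, in such a way that $\CC(OWO^\top)=O\,\CC(W)$ for all orthogonal $O$. The Wald ellipsoid, the ellipsoids \eqref{eq:mixture}, and $\CC_\alpha$ are all rules.

\begin{theorem}\label{thm:optimal}
Let $\epsilon\in(0,1/2)$, and let $\CC$ be a rule such that $\Pr\{M\in\CC(\hW)\}>\epsilon$ for every Gaussian strategy. For every $W\succ0$ and every $m$ satisfying \eqref{eq:m},
\[
\CC(W)\ \supseteq\ (1-\epsilon)\,\K(W^{(m)})\ \supseteq\ (1-\epsilon)\sqrt{\lambda_m/\lambda_1}\;\K(W).
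\]
\end{theorem}

\begin{proof}
We may take $W$ to be diagonal. Fix $y\in(1-\epsilon)\K(W^{(m)})$ and use the strategy of Proposition \ref{prop:reach}. The event in that proposition intersects the event $\{M\in\CC(\hW)\}$. Hence $\CC(W)$ contains a point $O^\top M$ whose coordinates dominate the $|y_i|$. Changing the signs of coordinates preserves $W$ and therefore preserves $\CC(W)$. Convexity now gives $y\in\CC(W)$. The second inclusion follows from Lemma \ref{lem:body} and $W^{(m)}\succeq(\lambda_m/\lambda_1)W$.
\end{proof}

To read Theorems \ref{thm:pair} and \ref{thm:optimal} together, let $d\to\infty$. Take matrices $W_d$ whose spectra lie in a fixed compact subset of $(0,\infty)$ and satisfy $\lambda_m/\lambda_1\to1$ for each fixed $m$. Then $\CC_\alpha(W_d)=\{1+o(1)\}\K(W_d)$, and every rule with coverage $1-\alpha$ contains $\{1-o(1)\}\K(W_d)$. So there is a single smallest region to leading order, and it is the same at all confidence levels.

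For example, let $W=\diag(1,\dots,1,a)$ with $0<a<1$. The squared half-width of $\K(W)$ along the last axis lies between $(d-1)\,c(a)$ and $d\,c(a)$, where
\[
c(a)\coloneqq\inf_{\theta\ge0}\frac{F_\theta(1)}{f_\theta(a)},\qquad
F_\theta(1)=\frac{\theta\log\theta-\theta+1}{(\theta-1)^2}.
\]
At $a=1/2$, the choice $\theta=1/4$ gives $c(1/2)<0.897$, and the infimum is about $0.896$. For the intersection of all the ellipsoids \eqref{eq:mixture}, the same squared half-width is at least $d-1$, because $(\lambda+\frac12)\log(1+1/\lambda)\ge1$. The mixture bound is therefore too wide at leading order even with the best $\lambda$. The Wald ellipsoid, with squared half-width close to $ad$, is too narrow.

\begin{corollary}[Failure of the oracle Wald ellipsoid]\label{cor:wald}
Fix $a,\alpha\in(0,1)$. There are Gaussian strategies, one for each large $d$, such that $V$ has the nonrandom eigenvalues $1,\dots,1,a$ and
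\[
\Pr\big(M^\top V^{-1}M\le\chi^2_{d,1-\alpha}\big)\to0\qquad\text{as }d\to\infty .
\]
\end{corollary}

\begin{proof}
The ratio $F_\theta(1)/f_\theta(a)$ is continuous on $[0,\infty)$, exceeds $a$, and diverges as $\theta\to\infty$. Hence $c(a)>a$. Apply Proposition \ref{prop:reach} with $y$ on the last axis and $\epsilon\to0$ slowly. With probability tending to one, $(O^\top M)_d^2\ge\{c(a)-o(1)\}d$.

Append $d$ steps whose directions are the columns of $(\hW-V)^{1/2}$, so that the new covariance equals $\hW$. This changes $(O^\top M)_d$ by a conditionally centered Gaussian variable with variance at most $a$. The Wald statistic is then at least $\{c(a)/a-o_p(1)\}d$, whereas $\chi^2_{d,1-\alpha}/d\to1$.
\end{proof}

Thus a random perturbation of the covariance that has rank one and arbitrarily small fixed norm can destroy Wald coverage in high dimension, even when the covariance is known.

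\section{Convergent Covariance Bounds}\label{sec:doubling}

We now fix $d$ and suppose that the observed bound converges, although the unobserved covariance may not. The analyst chooses a closed set $K$ with standard Gaussian measure $\gamma_d(K)=1-\alpha$ and asserts that $\hW_n^{-1/2}\overline X_n\in K$. Balls give Wald regions, and polytopes give simultaneous intervals.

Following DH, take $k_n$ nondecreasing with $k_n\ge n$, and let $\G_m=\bigcap_{n\ge m}\F_{n,k_m}$ and $\G=\sigma(\bigcup_m\G_m)$. The upper bound uses the CLT on which their results rest.

\begin{externaltheorem}[\citealp{hl2024}, Theorem 2.3]
Consider a square-integrable $\R^d$-valued martingale difference array adapted to $(\F_{nk})$ that satisfies the conditional Lindeberg condition. If its summed conditional covariances converge in probability to a $\G$-measurable matrix $B$, then its row sums converge $\G$-stably to $B^{1/2}Z$, where $Z$ is standard Gaussian and independent of $\G$.
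\end{externaltheorem}

The lower bound uses the following lemma. It spends the covariance in all directions but one while keeping a chosen Gaussian expectation nearly constant.

\begin{lemma}[Reduction to a line]\label{lem:needle}
Let $\varphi:\R^d\to\R$ be smooth with compact support, and let $\epsilon>0$. There are a Gaussian strategy and a vector $w=w(Z)$ with $V+ww^\top\preceq I$ such that, with probability at least $1-\epsilon$,
\[
\Big|\int\varphi(M+sw)\,\gamma_1(ds)-\int\varphi\,d\gamma_d\Big|\le\epsilon .
\]
\end{lemma}

\begin{proof}
For $d=1$, take $M=0$ and $w=1$. Otherwise, let $h(x,Q)=\int\varphi(x+Q^{1/2}z)\,\gamma_d(dz)$. The Hessian of $h$ in $x$ is bounded by a constant $C_\varphi$. Hence $|h(x,Q+Q')-h(x,Q)|\le C_\varphi\tr Q'$ for $Q,Q'\succeq0$.

Fix $\delta>0$ and start from $(x,Q)=(0,I)$. While the second largest eigenvalue of $Q$ is at least $\delta$, choose a unit vector $e$ that lies in the span of two leading eigenvectors and is orthogonal to $\nabla_xh(x,Q)$. Then move to $(x+\sqrt\delta Z_ie,\ Q-\delta ee^\top)$. The matrix $Q$ remains positive semidefinite, so there are at most $d/\delta$ moves.

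Along this process, $h(x,Q)$ is a martingale. By the choice of $e$, its increments are at most $C_\varphi\delta(1+Z_i^2)$ in absolute value. Its final value therefore has mean $\int\varphi\,d\gamma_d$ and variance $O(\delta)$. At the end we can write $Q=I-V=ww^\top+Q'$ with $0\preceq Q'\preceq\delta I$, and dropping $Q'$ changes $h$ by $O(\delta)$. Take $\delta$ small.
\end{proof}

Let $\Phi$ be the standard Gaussian distribution function, let $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$, and put
\[
\beta(\alpha)\coloneqq\frac{2\alpha}{1+2\Phi(-2z_{\alpha/2})}.
\]

\begin{theorem}\label{thm:doubling}
Let $K\subset\R^d$ be closed with $\gamma_d(K)=1-\alpha$, where $0<\alpha<1/2$.
\begin{enumerate}
\item[(a)] Suppose that $K$ is convex and that \eqref{eq:M} holds. Let $\hW_n$ be a covariance bound with $\hW_n\pconverge\Sigma$, where $\Sigma\succ0$ is $\G$-measurable. Then
$\limsup_n\Pr(\hW_n^{-1/2}\overline X_n\notin K)\le2\alpha$.
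\item[(b)] Whether or not $K$ is convex, the supremum of $\Pr(M\notin K)$ over Gaussian strategies with $\hW=I$ is at least $\beta(\alpha)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $H_{nk}=\sum_{j\le k}\E(D_{nj}D_{nj}^\top\mid\F_{n,j-1})$. The fourth moment bound in Proposition \ref{prop:bound} gives both the Lindeberg condition and $H_{nk_n}-Q_n\pconverge0$. Fix $\epsilon>0$. For some $m$ there is a bounded, $\G_m$-measurable $B\succ0$ such that $\Sigma+\epsilon I\preceq B\preceq\Sigma+3\epsilon I$ with probability at least $1-\epsilon$.

For $n\ge m$, keep only the terms $D_{nk}$ with $k>k_m$ and $H_{nk}\preceq B$. This selection is predictable, and the summed conditional covariance $H_n'$ of the kept terms satisfies $H_n'\preceq B$. Append the $k_n$ terms $\pm k_n^{-1/2}(B-H_n')^{1/2}Z_j$, where the $Z_j$ are fresh standard Gaussian vectors and one sign is used throughout. Call the two row sums $G_n^\pm$. Both arrays have summed conditional covariance $B$, and lengthening the rows can only enlarge $\G$. Hence $G_n^\pm\to B^{1/2}Z$ $\G$-stably.

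The event $\{H_{nk_n}\preceq B\}$ has probability at least $1-\epsilon-o(1)$. On it, $\overline X_n$ is the midpoint of $G_n^++R_n$ and $G_n^-+R_n$, where $R_n=\sum_{k\le k_m}D_{nk}\pconverge0$. By convexity and stable convergence,
\[
\limsup_n\Pr(\hW_n^{-1/2}\overline X_n\notin K)\le\epsilon+2\Pr\big(\Sigma^{-1/2}B^{1/2}Z\notin\operatorname{int}K\big).
\]
Let $\epsilon\to0$, and use the fact that the boundary of a convex set is $\gamma_d$-null.

(b) Fix $\alpha'\in(0,\alpha)$. Choose a smooth $\varphi$ with values in $[0,1]$, compact support in $K^c$, and $\int\varphi\,d\gamma_d>\alpha'$. By Lemma \ref{lem:needle}, with probability as close to one as we wish, the open set $U=\{s:M+sw\notin K\}$ satisfies $\gamma_1(U)>\alpha'$.

We claim that an independent Brownian motion $B$ then visits $U$ by time one with probability at least $\beta(\alpha')$. This is clear if $0\in U$. Otherwise, $B$ visits $U$ whenever it leaves the component of $U^c$ that contains zero. Enlarge this component to a closed interval $J$ with $\gamma_1(J)=1-\alpha'$. The length of $J$ is at least $2z_{\alpha'/2}$. The strong Markov property at the exit time gives
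\[
\alpha'=\Pr(B_1\notin J)\le\Pr(B\text{ leaves }J\text{ by time }1)\,\big\{\tfrac12+\Phi(-2z_{\alpha'/2})\big\},
\]
which proves the claim.

Continue the strategy along $M+B_sw$, sampled at multiples of $2^{-l}$ in $[0,1]$, and stop at the first sample outside $K$. The total covariance is at most $V+ww^\top\preceq I$. Since $U$ is open, the probability of stopping increases to the probability of visiting $U$ as $l\to\infty$. Finally, let $\alpha'\to\alpha$.
\end{proof}

At $\alpha=0.05$ we have $\beta(\alpha)>0.09999$. Halving the nominal error rate therefore repairs every convex Gaussian procedure, and no region in any dimension needs an appreciably smaller correction.

\section{Application}\label{sec:application}

We return to the BRS framework. We first obtain a feasible region and then show that the lower bounds occur in randomized experiments.

\subsection{Setup and Causal Estimand}

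One unit receives treatments $A_t\in\{0,1\}$ for $t=1,\dots,T$. A \emph{schedule} is a fixed collection of potential outcomes $Y_t(a_{1:t})\in\R^d$, and we observe $Y_t=Y_t(A_{1:t})$. Let $\F_t=\sigma(A_{1:t})$, fix the lag $p$, and put $n=T-p$.

\begin{assumption}[Sequential randomization with positivity]\label{ass:design}
The probability $\Pr(A_t=1\mid\F_{t-1})$ is a known function of the observed past. It lies in $[c,1-c]$ for a constant $c>0$.
\end{assumption}

\begin{definition}[Average lag-$p$ causal effect]
The estimand is $\tau\coloneqq n^{-1}\sum_{t=p+1}^T\tau_t$, where
\[
\tau_t\coloneqq2^{-p}\sum_{a\in\{0,1\}^p}\big\{Y_t(A_{1:t-p-1},1,a)-Y_t(A_{1:t-p-1},0,a)\big\}.
\]
\end{definition}

Let $\pi_t$ be the conditional probability of the treatment actually assigned at time $t$. The BRS estimator and our covariance bound are
\[
\hat\tau_t=\frac{(2A_{t-p}-1)\,Y_t}{2^p\,\pi_{t-p}\cdots\pi_t},\qquad
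\hat\tau=\frac1n\sum_{t=p+1}^T\hat\tau_t,\qquad
\hW_n=\frac{p+1}n\sum_{t=p+1}^T\hat\tau_t\hat\tau_t^\top .
\]
Summing over treatment paths gives $\E(\hat\tau_t\mid\F_{t-p-1})=\tau_t$. Set $\xi_{nt}=\hat\tau_t/\sqrt n$ for $t>p$ and $\xi_{nt}=0$ otherwise. Then $\overline X_n=\sqrt n(\hat\tau-\tau)$.

\begin{corollary}[Inference under unrestricted carryover]\label{cor:brs}
Suppose that Assumption \ref{ass:design} holds and that every coordinate of every potential outcome lies in $[-\Lambda,\Lambda]$. There is a constant $C'$, depending only on $p$, $c$, and $\Lambda$, such that for all $\zeta>0$,
\[
\Pr\Big\{\tau\in\hat\tau+n^{-1/2}\,\CC_\alpha(\hW_n+\zeta I)\Big\}\ge1-\alpha-\frac{C'd^2}{n\zeta^2}.
\]
\end{corollary}

\begin{proof}
We have $\mu_n=O(d^2/n)$. Apply Theorem \ref{thm:array} and the symmetry of $\CC_\alpha$.
\end{proof}

\subsection{Realizing a Strategy by Potential Outcomes}

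From now on, $d$ is fixed and the treatments are independent fair coin flips. With $S_t=2A_t-1$, we have $\hat\tau_t=2S_{t-p}Y_t$. The next result reproduces any Gaussian strategy and also hides the sign of its error from the analyst. A \emph{random schedule} is drawn before the experiment, independently of the treatments.

\begin{proposition}\label{prop:realize}
Fix a Gaussian strategy. For each sign $\sigma\in\{-1,1\}$, there are random schedules, bounded uniformly in $n$, and standard Gaussian vectors $Z=Z^{(n)}\in\R^N$ such that
\[
\sqrt n(\hat\tau-\tau)=\sigma M(Z)+o_p(1),\qquad \hW_n=\hW(Z)+o_p(1).
\]
The joint law of $Z$ and the observed data does not depend on $\sigma$.
\end{proposition}

\begin{proof}
Divide the periods $p+1,\dots,T$ into $N+d$ consecutive stretches. Each stretch has $J=\lfloor n/\{(N+d)(p+1)\}\rfloor$ blocks of $p+1$ periods. Outcomes in all remaining periods are zero.

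For $i\le N$ and $j\le J$, draw independent seeds $U_{ij}$, uniform on $[-\sqrt3,\sqrt3]$, and $U_{ij}'$, uniform on $[0,1]$. Let $E_{ij}=S_sU_{ij}$, where $s$ is the first period of block $j$ in stretch $i$. The $E_{ij}$ are independent uniform variables with variance one, and they are independent of the treatments. Define
\[
R_{ij}=\sqrt{12}\left(\frac{\#\{l<j:E_{il}<E_{ij}\}+U_{ij}'}{j}-\frac12\right),\qquad
Z_i=\sigma\,\Phi^{-1}\Big\{\Phi_J\Big(J^{-1/2}\sum_jE_{ij}\Big)\Big\},
\]
where $\Phi_J$ is the distribution function of the normalized sum.

Sequential ranks are independent and uniformly distributed \citep{renyi1962}. They are independent of the order statistics because they depend only on the ordering of the sample. So the $R_{ij}$ are independent and uniform on $[-\sqrt3,\sqrt3]$, and the treatments, the array $(R_{ij})$, and $Z$ are mutually independent. Their joint law does not depend on $\sigma$. The binomial variance formula gives $\E(R_{ij}-E_{ij})^2\le C/j$.

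For $i\le N$, let $u_i=u_i(Z_1,\dots,Z_{i-1})$ be given by the strategy. Let $u_{N+1},\dots,u_{N+d}$ be the columns of $(\hW-V)^{1/2}$, and put $R_{ij}=1$ for $i>N$. For $t$ in block $j$ of stretch $i$, set
\[
Y_t=\frac{\sqrt{n/J}}{2(p+1)}\,S_{t-p}R_{ij}u_i,\qquad\text{so that}\qquad
\hat\tau_t=\frac{\sqrt{n/J}}{p+1}\,R_{ij}u_i .
\]
Given the seeds, $Y_t$ is a bounded function of $A_{1:t}$, so this defines a schedule. The data are the same function of the treatments, $(R_{ij})$, and $Z$ for both signs. Moreover,
\[
\hW_n=\sum_{i=1}^{N+d}\Big(J^{-1}\sum_jR_{ij}^2\Big)u_iu_i^\top=\hW(Z)+o_p(1).
\]

Given the seeds, $\hat\tau_t$ depends only on the first treatments of the current and earlier blocks. Those of earlier blocks are $\F_{t-p-1}$-measurable, and that of the current block is independent of $\F_{t-p-1}$. Write $\E_{ij}$ for averaging over the first treatment of block $(i,j)$. The last $d$ stretches contribute no error, and
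\[
\sqrt n(\hat\tau-\tau)=\sum_{i=1}^Nu_i\,J^{-1/2}\sum_j(R_{ij}-\E_{ij}R_{ij}).
\]
Since $\E_{ij}E_{ij}=0$, the terms $R_{ij}-\E_{ij}R_{ij}-E_{ij}$ are martingale differences with variances at most $C/j$. The coefficient of $u_i$ is therefore $J^{-1/2}\sum_jE_{ij}+o_p(1)$. This equals $\sigma Z_i+o_p(1)$ because $\Phi_J\to\Phi$ uniformly.
\end{proof}

\subsection{Optimality among All Procedures}

Call a sequence of regions $\RR_n$ \emph{honest} if $\liminf_n\Pr(\tau\in\RR_n)\ge1-\alpha$ along every uniformly bounded sequence of schedules. The regions may use all of the data, and they need not be convex or equivariant. Write $\width(\RR;u)=\sup_{x,x'\in\RR}u^\top(x-x')$. This is the length of the simultaneous interval that $\RR$ gives for the contrast $u$.

\begin{theorem}\label{thm:brs}
Fix $p$ and $d$, and use the fair-coin design.
\begin{enumerate}
\item[(a)] Let $\RR_n$ be honest, let $u\in\R^d$, and let $W\succ0$, $\epsilon\in(0,1/2)$, and $m$ satisfy \eqref{eq:m}. There are uniformly bounded schedules and numbers $\epsilon_n\to0$ such that, with probability at least $1-2\alpha-\epsilon-o(1)$, some orthogonal $O$ satisfies
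\[
\|\hW_n-OWO^\top\|\le\epsilon_n,\qquad
\sqrt n\,\width(\RR_n;Ou)\ge(1-\epsilon)\width\big(\K(W^{(m)});u\big)-\epsilon_n .
\]
\item[(b)] Let $K$ be as in Theorem \ref{thm:doubling}, and let $\epsilon>0$. There are uniformly bounded schedules for which $\hW_n\pconverge I$ and
\[
\liminf_n\Pr\big\{\sqrt n\,\hW_n^{-1/2}(\hat\tau-\tau)\notin K\big\}\ge\beta(\alpha)-\epsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) After an orthogonal change of coordinates, $W$ is diagonal and $u$ has nonnegative entries. Let $y$ maximize $u^\top y$ over $(1-\epsilon)\K(W^{(m)})$, and take the strategy of Proposition \ref{prop:reach}. With probability at least $1-\epsilon$,
\[
2(Ou)^\top M\ge2u^\top y=(1-\epsilon)\width\big(\K(W^{(m)});u\big).
\]
Realize this strategy by Proposition \ref{prop:realize}. Honesty is uniform over schedules with a common bound, so it also holds for the random schedules. Under the sign $\sigma$, the set $\sqrt n(\hat\tau-\RR_n)$ therefore comes within $o(1)$ of $\sigma M$ with probability at least $1-\alpha-o(1)$.

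Each of these two events depends only on $Z$ and the data, whose joint law is the same for both signs. Hence both occur with probability at least $1-2\alpha-o(1)$, and then $\sqrt n\,\width(\RR_n;Ou)\ge2(Ou)^\top M-o(1)$. The event in the statement thus has the required probability on average over the seeds. It consequently has that probability for some fixed value of the seeds.

(b) Combine Theorem \ref{thm:doubling}(b) with Proposition \ref{prop:realize} for $\sigma=1$. Since $K^c$ is open, the bound holds on average over the seeds. By Markov's inequality, there are $\epsilon_n\to0$ such that the seeds with $\E(\|\hW_n-I\|\wedge1\mid\text{seeds})\le\epsilon_n$ have probability tending to one. Among these seeds, choose one whose error probability is at least the average minus $o(1)$.
\end{proof}

On the event in part (a), the region of Corollary \ref{cor:brs} has scaled width $\width(\CC_\alpha(W+\zeta I);u)+o(1)$ in the direction $Ou$. For small $\zeta$ and the matrices $W_d$ described after Theorem \ref{thm:optimal}, this matches the lower bound to leading order, for every contrast. So the full data cannot support a better worst-case guarantee, given $\hW_n$, than the pair $(\hat\tau,\hW_n)$ does.

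\section{Conclusion}\label{sec:conclusion}

Inference for vector-valued lag martingales falls into three regimes. If the conditional covariance converges, the CLTs of DH apply. If only an observed bound converges, convex Gaussian regions remain valid at half the nominal error rate, and this correction is essentially necessary. If neither converges, the Wald ellipsoid can fail completely, and the optimal replacement in high dimension is $\K(W)$. Because $p=0$ is included, the results also apply to ordinary martingale estimators from adaptive experiments.

Three limitations remain. First, the optimality of $\K(W)$ is a leading-order statement. The factor $\omega_\alpha$ has crude constants and approaches one slowly, so in moderate dimension \eqref{eq:mixture} can be the better choice. A sharp second-order term would make the region more practical. Second, if a few eigenvalues of $W$ are far above the rest, our results place the optimal region between $\K(W^{(m)})$ and $\CC_\alpha(W)$ but do not identify it. Third, the bound \eqref{eq:What} is tight for the schedules of Section \ref{sec:application} but can be loose for others. Theorems \ref{thm:array} and \ref{thm:doubling} accept any covariance bound, so sharper bounds for particular designs can be substituted directly.

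\end{document}
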